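\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{teo}{Theorem}
\newtheorem{proposition}[teo]{Proposition}
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{corollary}[teo]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{es}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Cy}{\mathcal{C}}
\newcommand{\Cl}{\mathcal{K}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title{When does robust estimation from relative measurements improve on least squares?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector indexed by the nodes of a graph is observed through differences along the edges, and each measurement has one of two possible noise variances. We ask on which graphs an estimator that is not told the individual variances can improve on unweighted Least Squares (LS). The answer is given by the entrywise cube of the projection $K$ onto the cycle space. Along any sequence of graphs, and for any quadratic losses, LS is asymptotically minimax if and only if a quadratic form built from this cube is negligible. Otherwise, a distributed correction that costs one more LS solution already gains a constant fraction. For the error on the edges, we find the order of the largest possible gain on every graph, with the exact constant when all edges have small redundancy. The gain is zero precisely on cactus graphs. Finally, we show that the fourth and sixth powers of the entries of $K$ give, on every graph, the minimax rates for learning the noise parameters, and that a distributed algorithm attains them.
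\end{abstract}

\section{Introduction}
When some measurements in a network are less reliable than others, one would like to find them and give them less weight. Ravazzi, Chan, and Frasca~\cite{RCF} formulate this task for relative measurements with Gaussian mixture noise, and design two algorithms for it, LS-EM and Distributed LS-EM. They compare them with two benchmarks: unweighted Least Squares (LS), and Weighted Least Squares (WLS) supplied with the true variance of each edge. The errors of both benchmarks are effective resistances. What can be achieved between the two is explored in~\cite{RCF} by simulation. The influence of the topology and the distributed treatment of unknown noise parameters are left open there.

We ask a question that precedes the choice of an algorithm: {\em on which graphs can any estimator do better than LS, and by how much?} Since the node values are unknown, the noise can only be seen through its sums along cycles. A single cycle may reveal that a poor measurement is present, but it cannot tell which one. The answer must therefore depend on how the cycles overlap.

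\subsubsection*{Our contribution}
Let $K$ be the orthogonal projection onto the cycle space. We prove that its entrywise cube decides whether LS can be improved, for every quadratic loss (Theorem~\ref{thm:main}). This criterion is specific to graphs and fails for general linear models. For the error on the edges, we prove that the best improvement has order $\sum_eK_{ee}^3-\sum_{e,f}K_{ef}^4$ (Theorem~\ref{thm:edge}). We also prove that the effective sample size for learning the two variances is $\sum_{e,f}K_{ef}^4$, and becomes $\sum_{e,f}K_{ef}^6$ if their proportion is unknown too (Theorem~\ref{thm:par}). The converse bounds apply to all estimators, and the achievability bounds come from two distributed algorithms. The graph is only required to be connected. The constants depend on the noise law.

\subsubsection*{Organization of the paper}
Section~\ref{sect:problem} states the problem and discusses earlier work. Sections~\ref{sect:state} and~\ref{sect:par} treat the state and the noise parameters, respectively. Section~\ref{sect:ex} gives examples and Section~\ref{sect:outro} concludes. Proofs are collected in the Appendix.

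\subsubsection*{Notation}
The graph $\G=(\mathcal V,\E)$ is connected, with $N$ nodes, $m$ edges, incidence matrix $A\in\{0,\pm1\}^{\E\times\mathcal V}$, and Laplacian $L=A^\top A$. Its cycle space $\Cy=\ker A^\top$ has dimension $\nu=m-N+1$. We set
$$P=AL^\dag A^\top,\quad K=I-P,\quad r_e=K_{ee},\quad \rho=\max_e r_e .$$
Thus $1-r_e$ is the effective resistance between the ends of $e$, and we call $r_e$ the {\em redundancy} of $e$. We refer to~\cite{LP} for facts on electrical networks. The matrix $K^{\circ n}$ has entries $K_{ef}^n$, and $\preceq$ is the positive semidefinite order. Vectors, matrices, and tensors carry the Euclidean norm $\|\cdot\|$ of their entries. For a random variable, $\|X\|_2^2=\Ex X^2$. The letter $C$ denotes positive constants that depend only on the noise parameters and may change from line to line.

\section{The gain over least squares}\label{sect:problem}
As in~\cite{RCF}, the unknown $x\in\R^{\mathcal V}$ satisfies $\1^\top x=0$, and we observe
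$$b=Ax+\eta .$$
The $\eta_e$ are independent. Each is a centered Gaussian with a random variance $v_e$, equal to $\beta^2$ with probability $p\in(0,1/2)$ and to $\alpha^2$ otherwise, where $0<\alpha<\beta$. With $\delta=\beta^2-\alpha^2$, the first even cumulants of $\eta_e$ are
\begin{gather*}
\kappa_2=\sigma^2=\alpha^2+p\delta,\qquad \kappa_4=3p(1-p)\delta^2,\\
\kappa_6=15p(1-p)(1-2p)\delta^3 .
\end{gather*}
Until Section~\ref{sect:par}, estimators may use $\alpha,\beta,p$, but not the $v_e$.

\subsection{Least squares and the minimax risk}
The LS estimate $L^\dag A^\top b$ has error $w=L^\dag A^\top\eta$, with covariance $\sigma^2L^\dag$. Its residual is $y=Kb=K\eta$. We define the {\em gain matrix}
$$\Gamma=\operatorname{Cov}\big(\Ex[w\,|\,y]\big).$$
A {\em loss matrix} is a nonzero $Q\succeq0$ with $Q\1=0$. The choice $Q=I-\1\1^\top/N$ gives the quadratic error used in~\cite{RCF}, whereas $Q=L$ gives the edge error $\|A(\widehat x-x)\|^2$.

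\begin{lemma}[Minimax risk]\label{lemma:minimax}
For every loss matrix $Q$,
$$\inf_{\widehat x}\sup_x\Ex\,(\widehat x-x)^\top Q(\widehat x-x)=\tr\big(Q(\sigma^2L^\dag-\Gamma)\big).$$
\end{lemma}
\smallskip

Indeed, the data are equivalent to $(x+w,y)$. The right-hand side is the risk of the best translation equivariant (Pitman) estimator $x+w-\Ex[w\,|\,y]$, and this estimator is minimax for quadratic loss~\cite{GS,Kiefer}. Our problem is thus to read $\Gamma$ from the graph. For WLS, which is told the $v_e$, the analogous problem is easy.

\begin{proposition}[Gain of WLS]\label{prop:oracle}
The mean edge error of LS exceeds that of WLS by an amount between $\kappa_4/(3\beta^2)$ and $\kappa_4/(3\alpha^2)$ times $\sum_er_e(1-r_e)$.
\end{proposition}

\subsection{Relations with literature}
The closest results are characterizations of the normal law. Kagan, Linnik, and Rao~\cite{KLR} showed that the mean of at least three observations is the Pitman estimator only under Gaussian noise. Kagan and Shalaevskii~\cite{KS} gave a version for linear regression, and Kakosyan~\cite{Kak} a version for polynomial estimators. These theorems concern the exact vanishing of the gain. We bound its size, uniformly over graphs.

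In regression with a fixed number of unknowns and many observations, the gain is governed by the Fisher information of the noise~\cite{Bickel}. Recent finite-sample bounds by Compton and Schramm~\cite{CS} allow very unequal variances, and assume independent sub-Gaussian covariates. Neither setting covers an arbitrary incidence matrix, where there may be barely more measurements than unknowns.

Our algorithms adapt known ideas. Polynomial corrections based on residuals appear in the theory of polynomial Pitman estimators~\cite{KYBM} and in residual augmented least squares~\cite{IS}. Cumulant estimates from residuals, normalized by power sums of the entries of $K$, go back to Anscombe~\cite{Ans}; see also~\cite{MP}. For moment methods with directly observed mixtures, see~\cite{WY}. To our knowledge, the converse bounds below are new.

\section{Estimation of the state}\label{sect:state}
The relevant quantities are
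$$M=L^\dag A^\top K^{\circ3}AL^\dag,\qquad \gamma=\frac{\kappa_4^2}{6\sigma^6}.$$
The first depends only on the graph and the second only on the noise. The matrix $M$ arises from Algorithm~\ref{algo:cubic}, which corrects each measurement by a cubic function of its residual.

\begin{algorithm}[h]
\caption{LS with cubic correction}\label{algo:cubic}
\begin{algorithmic}[1]
\REQUIRE Data: $(b,A)$. Parameters: $\sigma^2$, $(r_e)$, and
$$\lambda=\kappa_4/\big(6\sigma^6+\rho(9\kappa_4\sigma^2+\kappa_6)\big).$$
\STATE LS residual: $y\gets b-AL^\dag A^\top b$
\STATE Correction: $\varphi_e\gets y_e^3-3\sigma^2r_ey_e$ for all $e\in\E$
\STATE LS solution: $\widehat x\gets L^\dag A^\top(b-\lambda\varphi)$
\end{algorithmic}
\end{algorithm}

The parameters do not depend on $b$ and can be computed beforehand. Step~2 is local. Steps~1 and~3 can be carried out by the distributed gradient iteration recalled in~\cite{RCF}.

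\begin{proposition}[Performance of Algorithm~\ref{algo:cubic}]\label{prop:cubic}
The output is unbiased, and its covariance is at most $\sigma^2L^\dag-\lambda\kappa_4M$.
\end{proposition}
\smallskip

Our main result states that the same matrix limits every estimator.

\begin{teo}[Cubic criterion]\label{thm:main}
On every connected graph:
\begin{enumerate}
\item[(i)] $\dfrac{\gamma}{1+C\rho}\,M\preceq\Gamma\preceq\gamma M+C\rho^3L^\dag$;
\item[(ii)] $\Gamma\preceq\eps L^\dag+C_\eps M$ for every $\eps>0$, where $C_\eps$ depends only on $\eps,\alpha,\beta,p$.
\end{enumerate}
\end{teo}
\smallskip

Since $M\preceq\rho^2L^\dag$, part~(i) is an expansion of the minimax risk for small redundancies. Part~(ii) is informative whatever the redundancies are. Together with Lemma~\ref{lemma:minimax} and Proposition~\ref{prop:cubic}, it immediately gives the following.

\begin{corollary}\label{cor:iff}
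Fix $\alpha,\beta,p$ and take any sequence of graphs and loss matrices. The ratio of the minimax risk to the risk of LS tends to $1$ if and only if
$$\tr(QM)/\tr(QL^\dag)\to0 .$$
If the risk ratio stays bounded away from $1$, then so does the ratio of the risk of Algorithm~\ref{algo:cubic} to that of LS.
\end{corollary}
\smallskip

Notice that the condition does not involve the noise parameters. For the edge error, we can remove the additive terms in Theorem~\ref{thm:main}. Let
\begin{equation}\label{eq:Delta}
\begin{split}
\Delta=\tr(LM)&=\sum_er_e^3-\sum_{e,f}K_{ef}^4\\
&=\frac12\sum_{e,f}K_{ef}^2\big(r_e^2+r_f^2-2K_{ef}^2\big),
\end{split}
\end{equation}
where we used $\tr(LM)=\tr(PK^{\circ3})$ and $\sum_fK_{ef}^2=r_e$.

\begin{teo}[Gain on the edges]\label{thm:edge}
On every connected graph,
$$\frac{\gamma\Delta}{1+C\rho}\le\tr(L\Gamma)\le(1+C\rho)\,\gamma\Delta .$$
Moreover, $\Gamma=0$ if and only if $\G$ is a cactus, that is, no edge lies on two different cycles.
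\end{teo}
\smallskip

As $\rho\le1$, the order of the gain is determined on all graphs, including those where the two sums in~\eqref{eq:Delta} almost cancel. On a cactus made of triangles, WLS removes a constant fraction of the edge error. Yet no algorithm that has to infer the $v_e$, including LS-EM, has a smaller worst-case risk than LS.

\begin{remark}[Role of the graph structure]
Theorem~\ref{thm:main}(ii) fails for general matrices $A$. Take three measurements, with $\ker A^\top$ spanned by $k=(1,2,3)^\top$. Then $\theta=(5,-4,1)^\top$ lies in the range of $A$ and satisfies $\theta^\top K^{\circ3}\theta=0$. However, $\Ex[\theta^\top\eta\,(k^\top\eta)^5]=120\kappa_6>0$, so the LS estimate of $\theta^\top Ax$ can be improved. On graphs, we exclude such cancellations by constructing pairs of random cycles with a prescribed intersection (Appendix~\ref{app:cycles}).
\end{remark}

\section{Estimation of the noise parameters}\label{sect:par}
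We now let the noise law be unknown. For even $n$, put
$$s_{e,n}=\sum_fK_{ef}^n,\qquad S_n=\sum_es_{e,n},$$
so that $\nu=S_2\ge S_4\ge S_6$. We consider two cases. Either $p$ is known, the unknown is $\psi=(\alpha,\beta)$, and $n=4$; or the unknown is $\psi=(\alpha,\beta,p)$ and $n=6$. In both, $\psi$ ranges over a compact box $\Psi$ of admissible values with nonempty interior. Let $\eps^*(\G)$ be the infimum of the $\eps$ for which some estimator has
$$\Pb(\|\widehat\psi-\psi\|>\eps)\le1/4\quad\text{for all $x$ and all $\psi\in\Psi$}.$$

\begin{algorithm}[h]
\caption{Residual cumulants (for $\nu\ge1$)}\label{algo:cum}
\begin{algorithmic}[1]
\REQUIRE Data: $(b,A)$. Parameters: $r_e$, $s_{e,4}$, $S_2,S_4,S_6$.
\STATE LS residual: $y\gets b-AL^\dag A^\top b$
\STATE $\widehat\kappa_2\gets S_2^{-1}\sum_ey_e^2$, and $t_e\gets\widehat\kappa_2r_e$ for all $e\in\E$
\STATE $\widehat\kappa_4\gets S_4^{-1}\sum_e(y_e^4-6t_ey_e^2+3t_e^2)$
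\STATE If $n=6$:
\begin{align*}
\widehat\kappa_6\gets S_6^{-1}\sum_e\big(&y_e^6-15t_ey_e^4+45t_e^2y_e^2-15t_e^3\\
&-15\widehat\kappa_4s_{e,4}(y_e^2-t_e)\big)
\end{align*}
\STATE Return a point of $\Psi$ whose cumulants $(\kappa_2,\dots,\kappa_n)$ are closest to $(\widehat\kappa_2,\dots,\widehat\kappa_n)$
\end{algorithmic}
\end{algorithm}

Once its graph-dependent parameters are stored, Algorithm~\ref{algo:cum} needs one LS solution and at most three sums over the network. These sums can be computed by average consensus.

\begin{teo}[Minimax rate for the parameters]\label{thm:par}
There is a constant $C$, depending only on $\Psi$ (and on $p$, if known), such that on every connected graph
$$C^{-1}(1+S_n)^{-1/2}\le\eps^*(\G)\le C(1+S_n)^{-1/2}.$$
Algorithm~\ref{algo:cum} attains the upper bound whenever $\nu\ge1$.
\end{teo}

\begin{proposition}[Number of cycles needed]\label{prop:count}
Every connected graph satisfies $S_n\ge\nu^{n-1}/(3m^{n-2})$. For $\nu$ cycles of equal length that share one node, $S_n=\nu^{n-1}/m^{n-2}$.
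\end{proposition}
\smallskip

Hence $(\alpha,\beta)$ can be learned on every topology if $\nu/N^{2/3}\to\infty$, and $(\alpha,\beta,p)$ if $\nu/N^{4/5}\to\infty$. Neither exponent can be lowered.

\section{Examples}\label{sect:ex}
\begin{es}[A small network]
The five-node network of~\cite[Example~1]{RCF} consists of three paths, of lengths $1,2,3$, with common ends. Within these paths, $|K_{ef}|$ equals $5/11$, $4/11$, and $3/11$. Between the pairs of paths $(1,2)$, $(1,3)$, $(2,3)$, it equals $3/11$, $2/11$, and $1/11$. Thus $\Delta=864/11^4\approx0.059$, while the corresponding quantity for WLS is $\sum_er_e(1-r_e)=158/121\approx1.31$.
\end{es}

\begin{es}[Well connected networks]
We have $K^{\circ3}=\operatorname{diag}(r_e^3+(1-r_e)^3)-P^{\circ3}$. Schur's product theorem gives $P^{\circ3}\preceq\operatorname{diag}((1-r_e)^2)$. Therefore
$$K^{\circ3}\succeq\operatorname{diag}\big(r_e(2r_e-1)\big).$$
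If all edges have effective resistance at most $1/3$, then $M\succeq\frac29L^\dag$, and a constant fraction of every loss can be removed. This agrees with the gains observed in~\cite{RCF} on dense random graphs.
\end{es}

\begin{es}[Relayed measurements]
Fix a graph that is not a cactus and replace each edge by a path of length $\ell$. Then $K$ becomes $K\otimes\1\1^\top/\ell$. As $\ell\to\infty$, the best gain on the edges is $(1+O(1/\ell))\gamma\Delta/\ell^2$, where $\Delta$ refers to the original graph. The gain of WLS stays of order $\nu$.
\end{es}

\section{Concluding remarks}\label{sect:outro}
The entrywise powers of one projection describe what a graph can do with measurements of uncertain quality. The third power governs the gain over LS, and the fourth and sixth govern the learning of the noise. Two questions remain open. First, we do not know whether $\Gamma\preceq CM$ on all graphs: we have proved this after taking the trace against $L$, and in general only up to $\eps L^\dag$, with a very large $C_\eps$. Second, our converse bounds are not uniform in $\beta/\alpha$, so they do not address a ratio that grows with the graph.

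\appendix
Let $u_e\in\Cy$ be the $e$-th column of $K$. Then $\langle u_e,u_f\rangle=K_{ef}$, $y=\sum_e\eta_eu_e$, and $\langle\xi,u_e\rangle=\xi_e$ for $\xi\in\Cy$. Consequently, every tensor $T$ over $\Cy$ satisfies
\begin{equation}\label{eq:parseval}
\sum_e\|T(u_e,\cdot)\|^2=\|T\|^2 .
\end{equation}
By Schur's product theorem, $K^{\circ n}\preceq\operatorname{diag}(r_e^{n-1})$. For $\theta$ in the range of $A$, we have $\sum_e\theta_eu_e=0$, and we set
$$T_\theta=\sum_e\theta_eu_e^{\otimes3},\qquad g(\theta)=\big\|\Ex[\theta^\top\eta\,|\,y]\big\|_2 .$$
Thus $\|T_\theta\|^2=\theta^\top K^{\circ3}\theta\le\rho^2\|\theta\|^2$. If $\theta=AL^\dag c$, then
$$c^\top L^\dag c=\|\theta\|^2,\quad c^\top Mc=\|T_\theta\|^2,\quad c^\top\Gamma c=g(\theta)^2 .$$
Given $v=(v_e)$, the vector $y$ is Gaussian on $\Cy$. Its covariance $\Sigma_v=\sum_ev_eu_eu_e^\top$ has spectrum in $[\alpha^2,\beta^2]$ on $\Cy$.

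\subsection{Proofs of Propositions~\ref{prop:oracle} and~\ref{prop:cubic}}
{\em Proof of Proposition~\ref{prop:oracle}:} The error of WLS on $\theta^\top Ax$ is $\theta^\top\eta-\Ex[\theta^\top\eta\,|\,y,v]$. Its gain is therefore $\Ex\langle k,\Sigma_v^{-1}k\rangle$, where
$$k=\sum_e\theta_ev_eu_e=\sum_e\theta_e(v_e-\sigma^2)u_e .$$
Since $\operatorname{Var}v_e=\kappa_4/3$, we get $\Ex\|k\|^2=\frac{\kappa_4}{3}\sum_e\theta_e^2r_e$. Now sum over the columns $\theta$ of $P$, using $\sum_fP_{ef}^2=1-r_e$.\hfill$\blacksquare$

\smallskip
{\em Proof of Proposition~\ref{prop:cubic}:} Unbiasedness follows from the symmetry of $\eta$. In the coordinates of $\R^\E$, with $T=T_\theta$,
\begin{align*}
\theta^\top\varphi={}&\sum_{i,j,k\text{ distinct}}T_{ijk}\eta_i\eta_j\eta_k+3\sum_{i\ne j}T_{iij}(\eta_i^2-\sigma^2)\eta_j\\
&+\sum_iT_{iii}(\eta_i^3-3\sigma^2\eta_i).
\end{align*}
The distinct polynomials in $\eta$ displayed here are orthogonal. Hence $\Ex[\theta^\top\eta\;\theta^\top\varphi]=\kappa_4\sum_i\theta_iT_{iii}=\kappa_4\|T\|^2$, and
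$$\Ex(\theta^\top\varphi)^2=6\sigma^6\|T\|^2+9\kappa_4\sigma^2\sum_{i,j}T_{iij}^2+\kappa_6\sum_iT_{iii}^2 .$$
By~\eqref{eq:parseval}, $\sum_{i,j}T_{iij}^2\le\sum_ir_i\|T(u_i,\cdot)\|^2\le\rho\|T\|^2$. Thus $\Ex(\theta^\top\varphi)^2\le\kappa_4\|T\|^2/\lambda$, and
$$\Ex(\theta^\top\eta-\lambda\theta^\top\varphi)^2\le\sigma^2\|\theta\|^2-\lambda\kappa_4\|T\|^2 ,$$
which is the claim.\hfill$\blacksquare$

\smallskip
Since $\varphi$ is a function of $y$, it follows that $\Gamma\succeq\lambda\kappa_4M$. This proves the lower bounds in Theorems~\ref{thm:main}(i) and~\ref{thm:edge}.

\subsection{Expansion of the gain and proof of Theorem~\ref{thm:main}(i)}
A {\em test function} is a real trigonometric polynomial $F$ on $\Cy$. It is evaluated at $y$ unless stated otherwise. Test functions are dense in $L^2$ of the law of $y$, so $g(\theta)$ is the supremum of $\Ex[\theta^\top\eta\,F]$ over those with $\|F\|_2=1$.

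Let $D_e$ be the derivative along $u_e$, and let $\Ex^{e\to t}$ be the expectation when $v_e$ is fixed at $t$. The heat equation reads
\begin{equation}\label{eq:heat}
\tfrac{d}{dt}\Ex^{e\to t}F=\tfrac12\Ex^{e\to t}D_e^2F .
\end{equation}
If $X$ is Gaussian on $\Cy$ with covariance $\Sigma$, and $Y$ is a tensor of order $n$, then
\begin{equation}\label{eq:hermite}
|\Ex\langle Y,\nabla^nF(X)\rangle|^2\le n!\,\langle Y,(\Sigma^{-1})^{\otimes n}Y\rangle\,\Ex F(X)^2 .
\end{equation}
This standard bound follows by integrating by parts $n$ times and applying Cauchy--Schwarz to the resulting Hermite polynomial.

\begin{lemma}[Common majorant]\label{lemma:smooth}
For every test function $F$ and $n\le7$, there is a random symmetric tensor $Z_n$ over $\Cy$, with $\Ex\|Z_n\|^2\le C\|F\|_2^2$, such that
$$|\widetilde\Ex\langle Y,\nabla^nF\rangle|\le C\,\Ex|\langle Y,Z_n\rangle| .$$
Here $Y$ is any deterministic tensor, and $\widetilde\Ex$ is any expectation obtained by fixing at most two of the $v_e$ at values in $[\alpha^2,\beta^2]$.
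\end{lemma}
\begin{IEEEproof}
Write $y=y'+y''$ with independent summands, where $y''$ is Gaussian on $\Cy$ with covariance $\frac{\alpha^2}2I$, and $y'=\sum_e\eta'_eu_e$ has noise variances $v_e-\alpha^2/2$. Let $Z_n=\Ex[\nabla^nF(y'+y'')\,|\,y']$. By~\eqref{eq:hermite},
$$\|Z_n\|^2\le n!\,(2/\alpha^2)^n\,\Ex[F^2\,|\,y'] .$$
Fixing $v_e$ changes only the law of $\eta'_e$. The new density is at most $\sqrt2\beta/\alpha$ times the centered Gaussian density of variance $\beta^2-\alpha^2/2$, hence at most $\sqrt2\beta/(\alpha p)$ times the original density. Therefore $|\widetilde\Ex\langle Y,Z_n\rangle|\le C\,\Ex|\langle Y,Z_n\rangle|$.
\end{IEEEproof}

\begin{lemma}[Remainder]\label{lemma:rem}
There are square integrable functions $\Lambda_e$ of $y$ such that, for all $\theta$ in the range of $A$ and all test functions $F$,
\begin{equation}\label{eq:expansion}
\Ex[\theta^\top\eta\,F]=\frac{\kappa_4}{6}\Ex\langle T_\theta,\nabla^3F\rangle+\sum_e\theta_eh_e ,
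\end{equation}
where $h_e=\Ex[\Lambda_eF]$. If $\|F\|_2=1$, there are numbers $q_e\ge0$, with $\sum_eq_e^2\le C$ and $q_e^2\le Cr_e$, such that for $e\neq f$ and $\varsigma=\pm1$,
\begin{align}
|h_e|&\le r_e^2q_e,\label{eq:h1}\\
|h_e-\varsigma h_f|&\le(r_e+r_f)^{3/2}\|u_e-\varsigma u_f\|(q_e+q_f).\label{eq:h2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Gaussian integration by parts gives $\Ex[\eta_eF]=\Ex[v_eD_eF]$. By~\eqref{eq:heat},
\begin{align*}
\Ex[(v_e-\sigma^2)D_eF]&=p(1-p)\delta\,(\Ex^{e\to\beta^2}-\Ex^{e\to\alpha^2})D_eF\\
&=\frac{\kappa_4}{6\delta}\int_{\alpha^2}^{\beta^2}\Ex^{e\to t}D_e^3F\,dt .
\end{align*}
We compare the uniform law of $t$ with the law of $v_e$ through their tail probabilities. By~\eqref{eq:heat} again, the last expression equals $\frac{\kappa_4}6\Ex D_e^3F+h_e$, where
$$h_e=\frac{\kappa_4}{12}\int_{\alpha^2}^{\beta^2}\Big(\frac{\beta^2-t}{\delta}-p\Big)\Ex^{e\to t}D_e^5F\,dt .$$
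As $\sum_e\theta_eD_e=0$, we obtain~\eqref{eq:expansion}. By Lemma~\ref{lemma:smooth}, $h_e$ is a bounded linear functional of $F$, which defines $\Lambda_e$.

Let $q_e^2$ be a large constant times $\Ex\|Z_5(u_e,\cdot)\|^2+\Ex\|Z_7(u_e,\cdot)\|^2$. Then Lemma~\ref{lemma:smooth} and~\eqref{eq:parseval} give the bounds on $q_e$, as well as~\eqref{eq:h1}.

For~\eqref{eq:h2} we may take $\varsigma=1$, because replacing $u_f$ by $-u_f$ preserves the law of $y$ and changes the sign of $h_f$. Let $\Ex^{t,t'}$ fix $(v_e,v_f)=(t,t')$. Since $v_e$ and $v_f$ have the same law, it suffices to bound, for $t,t'\in[\alpha^2,\beta^2]$,
\begin{align*}
&\Ex^{t,t'}D_e^5F-\Ex^{t',t}D_f^5F\\
&\quad=\Ex^{t,t'}(D_e^5-D_f^5)F+\tfrac{t-t'}2\,\overline\Ex\,(D_e^2-D_f^2)D_f^5F .
\end{align*}
Here $\overline\Ex$ averages the expectations along the segment from $(t',t)$ to $(t,t')$. Each difference of powers telescopes into products with one derivative along $u_e-u_f$ and at least four along $u_e$ or $u_f$. Apply Lemma~\ref{lemma:smooth}, contract one of the latter vectors with $Z_5$ or $Z_7$, and bound the other vectors by their norms. This gives~\eqref{eq:h2}.
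\end{IEEEproof}

Taking suprema over $F$, we obtain for all real $a_e$
\begin{gather}
\Big\|\sum_ea_e\Lambda_e\Big\|_2^2\le C\sum_ea_e^2r_e^4,\qquad\|\Lambda_e\|_2^2\le Cr_e^5,\label{eq:L1}\\
\|\Lambda_e-\varsigma\Lambda_f\|_2^2\le C(r_e+r_f)^4\|u_e-\varsigma u_f\|^2 .\label{eq:L2}
\end{gather}

\begin{lemma}[Leading term]\label{lemma:lead}
If $\|F\|_2=1$, then
$$\frac{\kappa_4}6|\Ex\langle T_\theta,\nabla^3F\rangle|\le\sqrt{\gamma(1+C\rho)}\,\|T_\theta\| .$$
\end{lemma}
\begin{IEEEproof}
On $\Cy$, write $\Sigma_v=\sigma^2(I+X)$. Then $\Ex X=0$ and
$$\Ex X^2=\frac{\kappa_4}{3\sigma^4}\sum_er_eu_eu_e^\top\preceq C\rho I .$$
The operator $R=(I+X)^{-1}-I=-X+X^2(I+X)^{-1}$ has bounded spectrum and satisfies $\Ex R\preceq C\rho I$ and $\Ex R^2\preceq C\rho I$. Let $R_i$ be $R$ acting on the $i$-th tensor factor. The $R_i$ commute, so
$$(I+R)^{\otimes3}\preceq I+\sum_iR_i+C\sum_iR_i^2 .$$
Hence $\Ex(\Sigma_v^{-1})^{\otimes3}\preceq\sigma^{-6}(1+C\rho)I$. Apply~\eqref{eq:hermite} given $v$, and then Cauchy--Schwarz in $v$.
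\end{IEEEproof}

Combining~\eqref{eq:expansion}, \eqref{eq:L1}, and Lemma~\ref{lemma:lead} gives
$$g(\theta)\le\sqrt{\gamma(1+C\rho)}\,\|T_\theta\|+C\rho^2\|\theta\| .$$
Squaring and using $\|T_\theta\|\le\rho\|\theta\|$ proves Theorem~\ref{thm:main}(i).

\subsection{Proof of Theorem~\ref{thm:edge}}
As $\theta$ runs over the columns of $P$, the numbers $g(\theta)^2$ add up to $\tr(L\Gamma)$, and the numbers $\|T_\theta\|^2$ add up to $\Delta$. By~\eqref{eq:expansion}, Lemma~\ref{lemma:lead}, and Minkowski's inequality, the upper bound follows from
\begin{equation}\label{eq:goal}
\sum_e\|(P\Lambda)_e\|_2^2\le C\rho^2\Delta .
\end{equation}
Put
$$d_{ef}=r_e^2+r_f^2-2K_{ef}^2=\|u_eu_e^\top-u_fu_f^\top\|^2 .$$
Edges with $r_e=0$ contribute nothing to~\eqref{eq:goal}. If $r_e>0$, the weights $\pi_f=K_{ef}^2/r_e$ add up to one, so
$$(P\Lambda)_e=\sum_f(\pi_f\Lambda_e-K_{ef}\Lambda_f).$$
Call $f$ {\em close} if $4K_{ef}^2\ge r_e^2+r_f^2$, and {\em far} otherwise.

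For far $f$, we have $r_e^2+r_f^2\le2d_{ef}$. By~\eqref{eq:L1} and $\sum_{\rm far}\pi_f\le1$, the sum over far edges has squared norm at most
$$Cr_e^5\sum_{\rm far}\pi_f+C\sum_{\rm far}K_{ef}^2r_f^4\le C\rho^2\sum_fK_{ef}^2d_{ef}.$$

For close $f$, we have $|K_{ef}|\ge r_e/2$, and $r_f\le4r_e$ because $K_{ef}^2\le r_er_f$. Let $\varsigma$ be the sign of $K_{ef}$, and let
$$a=\|u_e-\varsigma u_f\|^2=r_e+r_f-2|K_{ef}| .$$
Then $ar_e\le(r_e+r_f)^2-4K_{ef}^2\le2d_{ef}$. Moreover, $(r_e-|K_{ef}|)^2=\langle u_e,u_e-\varsigma u_f\rangle^2\le ar_e$. The summand indexed by $f$ is $\pi_fW_f$, where
$$W_f=(\Lambda_e-\varsigma\Lambda_f)+\varsigma\Big(1-\frac{r_e}{|K_{ef}|}\Big)\Lambda_f .$$
By~\eqref{eq:L1} and~\eqref{eq:L2}, $\|W_f\|_2^2\le Cr_e^4a\le Cr_e^3d_{ef}$. By convexity, the sum over close edges has squared norm at most
$$\sum_{\rm close}\pi_f\|W_f\|_2^2\le C\rho^2\sum_fK_{ef}^2d_{ef}.$$
Summing over $e$ and using~\eqref{eq:Delta} proves~\eqref{eq:goal}.

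Finally, as $\Gamma\1=0$, the two bounds show that $\Gamma=0$ if and only if $\Delta=0$. By~\eqref{eq:Delta}, this means that any two vectors $u_e,u_f$ are orthogonal or equal up to sign. In that case, $K$ is block diagonal with blocks of rank at most one. Then $\Cy$ has a basis with disjoint supports, so distinct cycles are edge-disjoint. Conversely, on a cactus the signed cycles form such a basis, and the condition holds.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{app:cycles}
We group the edges into clusters on which $u_e$, and hence $h_e$, is almost constant up to sign. We then recover the signed sum of $\theta$ over each cluster from $T_\theta$, using two cycles that meet exactly in that cluster.

A nonnegative unit flow $\zeta$ from $o$ to $o'$ in an acyclic directed multigraph defines a random path from $o$ to $o'$, which leaves each node along an arc chosen proportionally to $\zeta$. This path uses arc $f$ with probability $\zeta_f$.

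\begin{lemma}[Disjoint paths]\label{lemma:paths}
If $\zeta_f\le1/2$ for all $f$, then two independent such paths share no arc with probability at least $\exp(-2-4\|\zeta\|^2)$.
\end{lemma}
\begin{IEEEproof}
We use Gurvits's form~\cite{Gur,GurSam} of Schrijver's inequality~\cite{Sch}. If $U$ is a nonnegative square matrix, and $X$ is doubly stochastic with support contained in that of $U$, then
$$\log\operatorname{per}U\ge\sum_{f,k}\Big(X_{fk}\log\frac{U_{fk}}{X_{fk}}+(1-X_{fk})\log(1-X_{fk})\Big),$$
where terms with a zero coefficient are zero.

Delete the arcs without flow. Add two return arcs from $o'$ to $o$, each with flow $1/2$. Index $U$ by the arcs. If $f$ enters a node and $k$ leaves it, let $U_{fk}$ be $\zeta_k$ divided by the flow through that node. Put $U_{ff}=1$ unless $f$ is a return arc, and let all other entries be zero.

In a permutation of nonzero weight, both return arcs are moved, and every nontrivial cycle contains a return arc. The successors of the two return arcs thus trace an ordered pair of arc-disjoint paths. Each such pair arises from two permutations, and the weight of each is $1/4$ times the probability of the pair. Hence the probability in the statement equals $2\operatorname{per}U$.

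Let $X_{fk}=2\zeta_fU_{fk}$ for $k\ne f$, and $X_{ff}=1-2\zeta_f$. By conservation of flow, $X$ is doubly stochastic. Write $a=2\zeta_f$. Using $(1-t)\log(1-t)\ge-t$ for the off-diagonal entries, row $f$ contributes at least
$$-(1-a)\log(1-a)-a\ge-a^2 .$$
Summing over the rows, including the two return arcs, gives the claim.
\end{IEEEproof}

Fix $\tau\in(0,1/2)$. Define the pseudometric
$$\dist(e,f)=\min_{\varsigma=\pm1}\|u_e-\varsigma u_f\| .$$
Call $e$ {\em heavy} if $r_e\ge\tau$, and for heavy $e$ set $\xi^e=u_e/r_e$. This circulation equals $1$ on $e$ and satisfies $\|\xi^e\|^2\le1/\tau$. Off $e$ it is a gradient, so it is the unit electrical current between the ends of $e$ in the connected graph $\G-e$.

\begin{lemma}[Distances and currents]\label{lemma:dist}
If $e$ is heavy and the sign $\varsigma$ attains $\dist(e,f)$, then $|\xi^e_f|\le1$ and
$$\sqrt\tau\,|\xi^e_f-\varsigma|\le\dist(e,f)\le2\sqrt{1-|\xi^e_f|}.$$
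In particular, at most $4/\tau$ edges $f$ have $\dist(e,f)\le\tau^2$.
\end{lemma}
\begin{IEEEproof}
The left inequality follows from $\xi^e_f-\varsigma=\langle u_e,u_f-\varsigma u_e\rangle/r_e$. It implies $|\xi^e_f|\ge1/2$ whenever $\dist(e,f)\le\tau^2$, which gives the count.

Let $f\ne e$. The vector $u_f-\xi^e_fu_e$ is the projection of $u_f$ onto the circulations that vanish on $e$. Its squared norm is thus $1-R'_f$, where $R'_f$ is the effective resistance across $f$ in $\G-e$. By reciprocity, $|\xi^e_f|$ is the voltage between the ends of $e$ when a unit current is driven between the ends of $f$ in $\G-e$. The maximum principle gives $|\xi^e_f|\le R'_f\le1$. Therefore $\dist(e,f)\le(1-|\xi^e_f|)^{1/2}+(1-|\xi^e_f|)$.
\end{IEEEproof}

Let $\omega_0=\tau^2$ and $\omega_{j+1}=\tau^2\omega_j^2/32$. Let $\E_j$ be the set of heavy $e$ for which some $f$ has $\omega_{j+1}<\dist(e,f)\le\omega_j$. Each edge lies in at most $4/\tau$ of these sets. Given $\theta$, we can thus fix $j<\lceil\tau^{-3}\rceil$ such that
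\begin{equation}\label{eq:gap}
\sum_{e\in\E_j}\theta_e^2\le4\tau^2\|\theta\|^2 .
\end{equation}
For heavy $e\notin\E_j$, define the {\em cluster}
$$\Cl_e=\{f:\dist(e,f)\le\omega_{j+1}\}.$$
All other edges are at distance more than $\omega_j$ from $e$. As $3\omega_{j+1}\le\omega_j$, any two clusters are equal or disjoint.

\begin{lemma}[Isolating a cluster]\label{lemma:isolate}
For heavy $e\notin\E_j$, there is a matrix $B_e$ with rows and columns in $\Cy$, whose diagonal is the indicator of $\Cl_e$, and whose norm is bounded in terms of $\tau$ alone.
\end{lemma}
\begin{IEEEproof}
Write $\xi=\xi^e$ and $\mu=\omega_j^2/8$. Orient the edges so that $\xi\ge0$, and discard those without flow. Say that $e$ goes from $o'$ to $o$. Off $e$, the vector $\xi$ is a unit flow from $o$ to $o'$, and it is acyclic because it is a gradient. By Lemma~\ref{lemma:dist}, $\xi_f\le1-2\mu$ off $\Cl_e$, and
$$\sum_{f\in\Cl_e}(1-\xi_f)\le\frac4\tau\,\frac{\omega_{j+1}}{\sqrt\tau}\le\mu .$$
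Condition the random path of $\xi$ on containing $\Cl_e\setminus\{e\}$, an event of probability at least $1-\mu$. Its mean becomes a unit flow $\xi'\le\xi/(1-\mu)$, which equals $1$ on $\Cl_e\setminus\{e\}$ and is at most $1-\mu$ elsewhere. Every directed path from $o$ to $o'$ in the support of $\xi'$ has positive probability as a random path of $\xi'$. It must therefore contain $\Cl_e\setminus\{e\}$.

Split each arc of $\Cl_e\setminus\{e\}$ into two parallel copies with flow $1/2$, so that now $\xi'\le1-\mu$ everywhere. Give arc $f$ the capacity $\min\{1/2,\xi'_f/\mu\}$. We claim that every cut between $o$ and $o'$ has capacity at least $1$. This is clear if two of its arcs have capacity $1/2$. Otherwise, the arcs of smaller capacity carry a total $\xi'$-flow of at least $\mu$, and the claim follows again. The max-flow min-cut theorem gives a unit flow $\zeta$ within these capacities. It satisfies $\zeta\le1/2$ and $\|\zeta\|^2\le4/(\mu^2\tau)$.

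Draw two independent paths of $\zeta$, and let $\mathcal D$ be the event that they share no arc. Merge the parallel copies and close both paths with $e$. We obtain cycles $\chi_1,\chi_2\in\Cy$ that, on $\mathcal D$, meet exactly in $\Cl_e$. The matrix $B_e=\Ex[\chi_1\chi_2^\top\,|\,\mathcal D]$ has the required diagonal. Its entries lie between $0$ and those of $\Ex\chi_1\,\Ex\chi_2^\top/\Pb(\mathcal D)$. By Lemma~\ref{lemma:paths},
$$\|B_e\|\le(1+2\|\zeta\|^2)\exp(2+4\|\zeta\|^2).$$
Since $j<\lceil\tau^{-3}\rceil$, this is bounded in terms of $\tau$. Restoring the original orientation changes neither the diagonal nor the norm.
\end{IEEEproof}

We now finish the proof. Below, $C_\tau$ may depend on $\tau$ and on the noise parameters. Choose one center $e$ for each distinct cluster, and put
$$m_e=\sum_{f\in\Cl_e}\theta_f\xi^e_f=r_e^{-1}\langle T_\theta,u_e\otimes B_e\rangle .$$
The equality holds because $u_f^\top B_eu_f=(B_e)_{ff}$. By~\eqref{eq:parseval}, $\sum_em_e^2\le C_\tau\|T_\theta\|^2$.

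Let $\|F\|_2=1$, and let $\mathcal U$ be the set of edges outside all clusters. With $e$ running over the centers,
\begin{align*}
\sum_f\theta_fh_f={}&\sum_{f\in\mathcal U}\theta_fh_f+\sum_em_eh_e\\
&+\sum_e\sum_{f\in\Cl_e}\theta_f(h_f-\xi^e_fh_e).
\end{align*}
An edge of $\mathcal U$ has $r_f<\tau$ or lies in $\E_j$. By~\eqref{eq:h1} and~\eqref{eq:gap}, the first sum is at most $C\tau\|\theta\|$. By~\eqref{eq:h1}, the second is at most $C_\tau\|T_\theta\|$. In the third, \eqref{eq:h1}, \eqref{eq:h2}, and Lemma~\ref{lemma:dist} give
$$|h_f-\xi^e_fh_e|\le C\tau^{3/2}(q_e+q_f).$$
The clusters are disjoint and have at most $4/\tau$ edges, so the squares of these numbers add up to at most $C\tau^2$. The third sum is thus at most $C\tau\|\theta\|$.

By~\eqref{eq:expansion} and Lemma~\ref{lemma:lead}, we conclude that
$$g(\theta)\le C\tau\|\theta\|+C_\tau\|T_\theta\| .$$
Squaring and choosing $\tau$ small proves Theorem~\ref{thm:main}(ii).\hfill$\blacksquare$

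\subsection{Proofs of Theorem~\ref{thm:par} and Proposition~\ref{prop:count}}
All constants here are uniform over $\Psi$. The ratio
$$\frac{\kappa_6^2}{\kappa_4^3}=\frac{25(1-2p)^2}{3p(1-p)}$$
has negative derivative on $(0,1/2)$, so it determines $p$ smoothly. Given $p$, the cumulants $\kappa_4$ and $\kappa_2$ determine $\delta$ and $\alpha$ smoothly. In both cases, $\psi\mapsto(\kappa_2,\dots,\kappa_n)$ is therefore a diffeomorphism onto its image, and is bi-Lipschitz on $\Psi$.

\smallskip
{\em Lower bound.} Start from an interior point of $\Psi$. Increase $\kappa_n$ by $a\in[0,a_0]$, keeping the lower cumulants fixed and staying in $\Psi$. Since $\kappa_{2j}$ is a constant multiple of the $j$-th cumulant of $v_e$, the moments of $v_e$ of order below $n/2$ stay fixed.

For a smooth function $\phi$, the derivative $\frac d{da}\Ex\phi(v_e)$ is a combination, with bounded coefficients, of the values of $\phi$ and $\phi'$ at $\alpha^2$ and $\beta^2$. It vanishes on polynomials of degree below $n/2$. By Taylor's formula, its modulus is at most $C\max_{[\alpha^2,\beta^2]}|\phi^{(n/2)}|$. Apply this to each edge, and use~\eqref{eq:heat} and Lemma~\ref{lemma:smooth}:
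\begin{align*}
\Big|\frac d{da}\Ex F\Big|&\le C\sum_e\max_t|\Ex^{e\to t}D_e^nF|\\
&\le C\,\Ex\sum_e|\langle u_e^{\otimes n},Z_n\rangle|\le C\sqrt{S_n}\,\|F\|_2 .
\end{align*}
The last step holds because $n$ is even, so that $\|\sum_e\pm u_e^{\otimes n}\|^2\le S_n$ for every choice of signs.

Test functions bounded by $1$ determine the total variation distance. Hence, if $a$ is a small constant times $(1+S_n)^{-1/2}$, the laws of $y$ at $0$ and at $a$ are within distance $1/4$.

Now draw $x$ uniformly from a ball in $\1^\perp$, independently of the noise. As the radius grows, the distance between the laws of $(x+w,y)$ and $(x,y)$ tends to zero for each of the two parameter values. For a large radius, the two laws of the data are therefore at distance less than $1/2$. An estimator cannot then fall with probability at least $3/4$ into two disjoint sets, one under each law. Thus $2\eps^*$ is at least the distance between the two parameter values, which is at least $a/C$.

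\smallskip
{\em Upper bound.} If $S_n<1$, any point of $\Psi$ will do, so assume $S_n\ge1$. Let $\eps_j=\widehat\kappa_j-\kappa_j$. It suffices to prove that $\eps_j=O_P(S_j^{-1/2})$ for even $j\le n$, where $O_P$ denotes boundedness in probability, uniformly over graphs and parameters.

Define $H_{e,i}$ by the formal power series
\begin{equation}\label{eq:gen}
\sum_iH_{e,i}\frac{z^i}{i!}=\exp\Big(zy_e-\sum_{j\le n,\ j\text{ even}}\kappa_js_{e,j}\frac{z^j}{j!}\Big).
\end{equation}
Up to order $n$, the right-hand side equals $\prod_f\exp(zK_{ef}\eta_f)/\Ex\exp(zK_{ef}\eta_f)$. For $i\le n$, it follows that
$$H_{e,i}=\sum_{f_1,\dots,f_i}K_{ef_1}\cdots K_{ef_i}\prod_fJ_{i_f}(\eta_f),$$
where $i_f$ counts the occurrences of $f$, and $J_l$ is the Appell polynomial of degree $l$ of the noise law. These satisfy $J_0=1$ and $\Ex J_l(\eta_f)=0$ for $l\ge1$. Products that involve different sets of edges are thus uncorrelated, and at most $i^i$ tuples involve the same set. For $1\le i\le n$ and deterministic $a\in\R^\E$, we get
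\begin{equation}\label{eq:appell}
\Ex\Big(\sum_ea_eH_{e,i}\Big)^2\le C\,a^\top K^{\circ i}a\le C\|a\|^2 .
\end{equation}

Steps~2--4 of Algorithm~\ref{algo:cum} state that $\sum_eH_{e,j}$ vanishes, for $j=2,4,\dots,n$, when $\kappa$ is replaced by $\widehat\kappa$. This replacement multiplies~\eqref{eq:gen} by $\exp(-\sum_j\eps_js_{e,j}z^j/j!)$. Hence $\eps_jS_j$ equals $\sum_eH_{e,j}$ plus a bounded number of constant multiples of terms
$$\eps_{j_1}\cdots\eps_{j_l}\sum_es_{e,j_1}\cdots s_{e,j_l}H_{e,i},$$
where $l\ge1$, each of $j_1,\dots,j_l$ is less than $j$, and $i=j-j_1-\dots-j_l\ge0$.

We argue by induction on $j$, using $0\le s_{e,j}\le1$ and $S_j\ge1$. If $i>0$, the sum over $e$ is $O_P(S_{j_1}^{1/2})$ by~\eqref{eq:appell}. If $i=0$, then $l\ge2$ and the sum is at most $(S_{j_1}S_{j_2})^{1/2}$. In both cases the term is $O_P(1)$. Finally, $\sum_eH_{e,j}=O_P(S_j^{1/2})$ by the first inequality in~\eqref{eq:appell}. Therefore $\eps_j=O_P(S_j^{-1/2})$, which proves Theorem~\ref{thm:par}.\hfill$\blacksquare$

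\smallskip
{\em Proof of Proposition~\ref{prop:count}:} Assume $\nu\ge1$, and delete the bridges. Each remaining component with $k\ge1$ independent cycles is a cycle, or a subdivision of a multigraph with minimum degree at least three and hence at most $3k-3$ edges. The nonzero $u_e$ thus form at most $3\nu$ classes of vectors equal up to sign. If class $i$ has $\ell_i$ edges, each of redundancy $r_i$, then H\"older's inequality gives
\begin{align*}
\nu=\sum_i\ell_ir_i&\le\Big(\sum_i\ell_i^2r_i^n\Big)^{\frac1n}\Big(\sum_i\ell_i\Big)^{\frac{n-2}n}(3\nu)^{\frac1n}\\
&\le(3\nu S_nm^{n-2})^{1/n}.
\end{align*}
For $\nu$ edge-disjoint cycles of length $\ell$ that share one node, $S_n=\nu\ell^{2-n}$ and $m=\nu\ell$.\hfill$\blacksquare$

\end{document}
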